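# A THRESHOLD AT ONE HALF FOR TRANSITIVE LEADERBOARDS WITH FDR CONTROL UNDER ARBITRARY DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The pairwise claims that e-BH reports about $M$ models need not be transitive, and adding their implications can destroy false discovery rate (FDR) control. We study the worst-case FDR inflation of the best rule that reports a partial order while keeping a fraction $\theta$ of the e-BH discoveries, measured against their largest acyclic subset. We assume that the true preferences are transitive, and we allow arbitrary dependence among the e-values. Keeping everything costs a factor $\Theta(M^2)$. For every fixed $\theta\in(1/2,1)$ the optimal factor is $\Theta(\log M)$, and a deterministic pruning rule attains it. For fixed $\theta<1/2$, randomized rules make the factor bounded. At $\theta=1/2$ it is $(\log M)^{1/2+o(1)}$. The lower bounds cover every randomized rule and hold when the truth is a total order. The pruning rule also gives transitive, anytime-valid leaderboards without familywise error control. We make no claim of computational efficiency.

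## 1 INTRODUCTION

A leaderboard that announces $i\succ j$ and $j\succ k$ will be read as announcing $i\succ k$. Its error guarantee should cover the third claim too. Anonymous (2026) controls FDR over pairwise claims by applying e-BH to stopped e-processes, and points out in Section 5.5 that transitive closure breaks this guarantee. That paper concludes that a guarantee for the closure must be bought with familywise error control of the underlying comparisons. Its Proposition 8 takes that route.

There is another route, which is to discard some discoveries before closing the rest. We determine how much this can achieve in the worst case.

> *Discarding a small share of the discoveries cuts the price of transitivity from quadratic to logarithmic. Making the price bounded requires discarding more than half.*

Table 1: Optimal FDR inflation for fixed $\theta$ as $M\to\infty$, with transitive truth and arbitrarily dependent e-values.

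| Fraction $\theta$ kept | Inflation |
|---|---|
| $\theta\le 1/4$ | at most $1$ |
| $1/4<\theta<1/2$ | $\Theta(1/(1-2\theta))$ |
| $\theta=1/2$ | $(\log M)^{1/2+o(1)}$ |
| $1/2<\theta<1$ | $\Theta_\theta(\log M)$ |
| $\theta=1$ | $\Theta(M^2)$ |

Three contributions lead to Table 1.

1. We give a deterministic pruning rule that inflates the false discovery proportion at most logarithmically, for all transitive truths at once. A small adjustment of the e-BH thresholds then restores level $\alpha$ at every stopping time (Proposition 2, Corollary 1).
2. We remove the dependence on $M$ for $\theta<1/2$ by randomization (Proposition 3).
3. We construct dependent e-values on which no rule does substantially better. They show that the logarithm and the threshold $1/2$ are both necessary (Proposition 4).

## 2 Coherent Leaderboard Model

Let $\mathcal H$ be the set of $m=M(M-1)$ ordered pairs of distinct models. The pair $(i,j)$ stands for the claim $i\succ j$. A subset of $\mathcal H$ is *coherent* if it is a strict partial order. The *truth* is an unknown coherent set $P$, so total orders and rankings with ties are both allowed. For $S\subseteq\mathcal H$, write

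$$\mathrm{FDP}_P(S)=\frac{|S\setminus P|}{\max(|S|,1)}.$$

The FDR is the expectation of this proportion. Logarithms are natural unless marked otherwise.

Nonnegative variables $(E_h)_{h\in\mathcal H}$ are *valid e-values* if $\mathbb E[E_h]\le1$ for every $h\notin P$. The e-BH set $R_\alpha$ consists of the claims with the $r$ largest e-values, where $r$ is the largest index with $E_{(r)}\ge m/(\alpha r)$. It is empty if no index qualifies. Its FDR is at most $\alpha$ under any dependence (Wang & Ramdas, 2022).

Stopping e-processes in a common filtration gives valid e-values. Conversely, any valid e-values arise in this way from processes that equal $1$ at time zero and $E_h$ afterwards. Our setting is therefore that of Proposition 2 of Anonymous (2026), with transitive truth.

Let $a(R)$ be the size of a largest acyclic subset of $R$. No coherent set contains more than $a(R)$ members of $R$. Also $a(R)\ge|R|/2$, because a total order and its reverse together cover $\mathcal H$.

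A *coherent rule* maps the e-values, possibly with randomization, to a coherent set $C$. It is *$\theta$-retentive at level $\alpha$* if, for every input,

$$\mathbb E\big[\,|C\cap R_\alpha|\ \big|\ (E_h)\big]\ \ge\ \theta\,a(R_\alpha).$$

The rule may add any claims it likes. The *price of coherence* is

$$\kappa_M(\theta)=\sup_{0<\alpha<1}\ \inf_{\theta\text{-retentive rules}}\ \sup_{P,\ \text{valid e-values}}\ \frac{\mathbb E[\mathrm{FDP}_P(C)]}{\alpha}.$$

**Theorem 1 (The price of coherence).** *There are absolute constants $c_1,c_2,M_0>0$ such that the following hold for $M\ge M_0$.*

*(a) If $\theta\le1/4$, then $\kappa_M(\theta)\le1$.*

*(b) If $1/4\le\theta\le1/2$, then, reading $1/0$ as $\infty$,*

$$c_1\min\Big\{\frac1{1-2\theta},\sqrt{\frac{\log M}{\log\log M}}\Big\}\le\kappa_M(\theta)\le c_2\min\Big\{\frac1{1-2\theta},\sqrt{\log M}\Big\}.$$

*(c) For fixed $\theta\in(1/2,1)$, $\kappa_M(\theta)=\Theta_\theta(\log M)$ as $M\to\infty$. Uniformly for $0.9\le\theta\le1-M^{-1/50}$,*

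$$c_1\frac{\log M}{1-\theta}\le\kappa_M(\theta)\le c_2\frac{\log M}{1-\theta}.$$

*(d) $c_1M^2\le\kappa_M(1)\le c_2M^2$.*

*All lower bounds remain true when $P$ is restricted to total orders.*

The theorem combines Propositions 1–4.

## 3 Keeping Every Discovery Has a Quadratic Price

**Proposition 1 (Full retention).** *$\kappa_M(1)=\Theta(M^2)$. The lower bound holds with a total order as truth and independent e-values. The proof is in Appendix A.*

One false claim can connect a large group of models to another large group, and so imply order $M^2$ false claims. At full retention, then, the diagnosis of Anonymous (2026) is right: the level must shrink far enough to make even one error unlikely.

## 4 Pruning Before Closing Has a Logarithmic Price

Fix $\theta\in(0,1)$ and a set $R$ of $r\ge1$ claims. Put

$$K_\theta(r)=1+\frac{\log(2m/r)}{\log(1/\theta)},\qquad C_\theta(R)\in\operatorname*{arg\,max}_{C\ne\emptyset\ \text{coherent}}\ \frac{|C\cap R|^{K_\theta(r)}}{|C|}.\tag{1}$$

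Break ties in a fixed way, and set $C_\theta(\emptyset)=\emptyset$. The objective discards any small group of discoveries on which many implied claims depend. The maximizer is the transitive closure of the discoveries it keeps, since any further claim would only enlarge the denominator.

**Proposition 2 (Deterministic pruning).** *The set $C=C_\theta(R)$ satisfies $|C\cap R|\ge\theta a(R)$. For every coherent $P$,*

$$\mathrm{FDP}_P(C)\le K_\theta(r)\,\mathrm{FDP}_P(C\cap R)\le\frac{2K_\theta(r)}{\theta}\,\mathrm{FDP}_P(R).\tag{2}$$

*In particular, $\kappa_M(\theta)\le4\log(2em)/(1-\theta)$ for $1/2\le\theta<1$.*

*Proof.* Write $K=K_\theta(r)>1$ and $a=a(R)$. Some total order contains $a$ members of $R$, and it has size $m/2$. Comparing $C$ with it gives

$$|C\cap R|^{K-1}\ge\frac{|C\cap R|^K}{|C|}\ge\frac{2a^K}{m}\ge\frac rm\,a^{K-1}\ge(\theta a)^{K-1}.$$

This proves the retention bound.

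The first inequality in (2) is trivial if $C\cap R\cap P=\emptyset$. Otherwise $C\cap P$ is a nonempty coherent set, so it is a competitor in (1). Maximality and Bernoulli's inequality give

$$1-\mathrm{FDP}_P(C)=\frac{|C\cap P|}{|C|}\ge\left(\frac{|C\cap P\cap R|}{|C\cap R|}\right)^{K}\ge1-K\,\mathrm{FDP}_P(C\cap R).$$

The second inequality in (2) follows from $|C\cap R|\ge\theta r/2$. For the last statement, take $R=R_\alpha$ and use $\log(1/\theta)\ge1-\theta$. □

The inflation is constant for fixed $\theta$ when a constant share of all claims is discovered. It can also be absorbed into the thresholds.

**Corollary 1 (Coherent anytime-valid reporting).** *Suppose the truth is coherent and each $E_h(t)$ with $h\notin P$ is an e-process in the global filtration. Let $R_t$ hold the claims with the $r$ largest current e-values, where $r$ is the largest index satisfying*

$$E_{(r)}(t)\ge\frac{2K_\theta(r)}{\theta}\cdot\frac m{\alpha r}.$$

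*Let $R_t=\emptyset$ if there is no such index. Then $C_\theta(R_\tau)$ has FDR at most $\alpha$ for every stopping time $\tau$.*

*Proof.* By (2) and the threshold, its FDP is at most $(\alpha/m)\sum_{h\notin P}E_h(\tau)$. Take expectations. □

For $\theta\ge1/2$, the log-threshold exceeds that of e-BH by at most $\log\log(2em/r)+\log(4/(1-\theta))$. The familywise threshold $m/\alpha$ exceeds it by $\log r$.

## 5 Below One Half the Price Is Bounded

**Proposition 3 (Randomized reporting).** *Let $R\subseteq\mathcal H$ be nonempty.*

*(i) There is a random coherent $C\subseteq R$ with $\mathbb E|C|\ge|R|/4$ and $\mathbb E\,\mathrm{FDP}_P(C)=\mathrm{FDP}_P(R)$ for every $P\subseteq\mathcal H$.*

*(ii) For $0<\theta<1/2$, there is a random coherent $C$ with $\mathbb E|C\cap R|\ge\theta|R|$ such that, for every coherent $P$,*

$$\mathbb E\,\mathrm{FDP}_P(C)\le\frac{\mathrm{FDP}_P(R)}{1-\sqrt{2\theta}}\le\frac{2\,\mathrm{FDP}_P(R)}{1-2\theta}.$$

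*(iii) $\kappa_M(1/2)=O(\sqrt{\log M})$.*

*The proof is in Appendix B.*

Since $\kappa_M$ is nondecreasing in $\theta$, Propositions 1–3 give all the upper bounds in Theorem 1.

## 6 Lower Bounds for Every Coherent Rule

A rule can limit the accumulation of errors by breaking all long chains of discoveries. We build an acyclic set of claims in which this strategy loses about half of the set.

### 6.1 The Hard Set of Claims

Fix integers $L,D\ge1$ and $q\ge4$. The vertices are the triples

$$(x,s,z)\in V=\mathbb Z_{4^L}\times\mathbb Z_2^L\times\mathbb Z_q^D,\qquad n=|V|=8^Lq^D.$$

The digraph $G^\circ$ has an edge from $(x,s,z)$ to $(x+h,s',z')$ when, for some $j\in\{0,\dots,L-1\}$:

- $2^j\le h<2^{j+1}$;
- $s'$ agrees with $s$ in its first $j$ bits;
- $z'$ differs from $z$ in exactly one coordinate.

Every vertex has out-degree $\Delta=L2^LD(q-1)$. Identify $x$ with an integer in $[0,4^L)$, and obtain $G$ by deleting the edges that wrap around. At most a fraction $2^{-L}$ of the edges is deleted. The digraph $G$ is acyclic because $x$ increases along each edge.

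The coordinate $x$ supplies a direction, and $s$ gives each scale $j$ the same number of edges. The coordinate $z$ records how errors accumulate. The *length* of a pair of vertices is the Hamming distance between their $z$-coordinates. For a coherent set $C$ on $V$, let $\ell(C)$ be the mean length of its pairs, with $\ell(\emptyset)=0$. Let $\rho(C)=|C\cap G|/|G|$.

### 6.2 Retention Forces Long Claims

**Lemma 1 (Assignments to few tiers).** *For $k\ge2$ and $f:V\to\{0,\dots,k-1\}$, the fraction of edges $(u,v)$ of $G^\circ$ with $f(u)>f(v)$ is at most*

$$\frac12-\frac1{2k}+\frac1{2(q-1)}+\frac{32\log k}L.$$

**Lemma 2 (Growth of the closure).** *For every coherent $C$ on $V$ and every integer $k\ge2$,*

$$\rho(C)\le\frac12-\frac1{2k}+\frac1{2(q-1)}+\frac{33\log k}L+\frac{2k}D+\frac{|C|}{n(q-1)^{k-1}}.\tag{3}$$

*Put $k_*=2+(3L+D/q)/\log(q-1)$. If $k\ge k_*+3\ell(C)$, then*

$$\rho(C)\le\frac12-\frac1{2k}+\frac2q+\frac{33\log k}L+\frac{2k}D.\tag{4}$$

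Both lemmas are proved in Appendix C.

### 6.3 Long Claims Force False Discoveries

A *ranking* $\sigma$ is a bijection from the models to the positions $1,\dots,M$. We identify it with the total order $\{(u,v):\sigma(u)<\sigma(v)\}$. The next lemma turns a random ranking into valid e-values, provided the false claims are spread over many pairs of positions.

**Lemma 3 (Realization by e-values).** *Let $R$ be an acyclic set of $r\ge1$ claims. Let $\sigma$ be a random ranking with*

$$\Pr\big[(\sigma^{-1}(y),\sigma^{-1}(x))\in R\big]\le\alpha_0r/m\quad\text{for all positions }x<y.\tag{5}$$

*Suppose $\mathbb E\,\mathrm{FDP}_\sigma(C)\ge\varphi$ for every random coherent $C$ that is independent of $\sigma$ and has $\mathbb E|C\cap R|\ge\theta r$. Then every $\theta$-retentive rule at level $\alpha$ has FDR at least $\varphi\min\{1,\alpha/\alpha_0\}$ for some total order and some valid e-values. Hence $\kappa_M(\theta)\ge\varphi/\alpha_0$.*

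Now regard $V$ as a subset of the models, and let $C_V$ denote the restriction of $C$ to $V$.

**Lemma 4 (The random ranking).** *Let $b\ge0$ and $M\ge\max\{8n,n+2b\}$. Let $R$ consist of $G$ and $b$ vertex-disjoint padding claims outside $V$, so that $r=|G|+b$. There is a random ranking satisfying (5) with $\alpha_0=21|G|/(Dr)$, under which every coherent $C$ with $C_V\neq\emptyset$ obeys*

$$\mathbb E\,\mathrm{FDP}_\sigma(C)\ge\frac{\ell(C_V)}{25D}\cdot\frac{|C_V|}{|C_V|+b}.\tag{6}$$

These two lemmas are proved in Appendix D. Three choices of parameters then give the remaining lower bounds.

**Proposition 4 (Lower bounds).** *The following hold with total orders as truths.*

*(i) Fix $\theta\in(1/2,1)$. There is $c_\theta>0$ such that, for all large $M$ and all $\alpha\in(0,1)$, every $\theta$-retentive rule has worst-case FDR at least*

$$\frac{\theta-1/2}{300}\,\min\{1,\ c_\theta\,\alpha\log M\}.$$

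*(ii) Uniformly for $1/4\le\theta\le1/2$,*

$$\kappa_M(\theta)=\Omega\Big(\min\big\{(1-2\theta)^{-1},\sqrt{\log M/\log\log M}\big\}\Big).$$

*(iii) Uniformly for $0.9\le\theta\le1-M^{-1/50}$, $\kappa_M(\theta)=\Omega(\log M/(1-\theta))$.*

*The proof is in Appendix E.*

By part (i), once $\theta>1/2$, the worst-case FDR on large enough leaderboards exceeds a positive constant that does not depend on $\alpha$.

## 7 Related Work

Anonymous (2026) raises the closure problem and answers it with familywise control. Gao et al. (2026) also build anytime-valid leaderboards that control the probability of any false edge. The closest FDR work we know is Lee & Ren (2026), who adjust conformal e-values so that e-BH returns a consistent graph. Their construction uses the predicted gaps of a given predictor, whereas our input is an arbitrary vector of e-values.

Focused BH (Katsevich et al., 2023) preserves FDR when a rejection set is filtered. Transitive closure also adds claims, which may have no evidence of their own. The e-closure principle (Xu et al., 2025) characterizes all FDR procedures and accommodates logical constraints. Our lower bounds apply to the coherent retentive rules it can produce from these e-values. We know of no earlier bounds on the trade-off between retention and inflation.

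Several of our tools have precedents. The proof of Corollary 1 is the self-consistency argument of Blanchard & Roquain (2008) and Wang & Ramdas (2022). Maximizing a penalized density to obtain a robust substructure is familiar from expander extraction (Komlós & Szemerédi, 1994). Removing sparse cuts at a logarithmic loss goes back to Leighton & Rao (1999). That a random directed cut keeps a quarter of the edges is folklore.

The $x$-coordinate of $G$ adapts the multiscale acyclic graphs of Charikar et al. (2007) and Guruswami et al. (2008), on which orderings with few tiers have little advantage over random ones. Those graphs are related to the depth-robust graphs of Erdős et al. (1975). Lemma 1 is a version of their phenomenon. What we add is the Hamming coordinate, the growth argument showing that long claims dominate the closure, and the realization by valid e-values.

## Limitations

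Except at $\theta=1$, the lower bounds use dependent e-values. They concern the generality in which e-BH is guaranteed. The price may be smaller for independent e-values or for a particular sampling model, and we do not settle those cases.

Retention counts overlap with the e-BH set, rather than the total number of claims reported. We give no polynomial-time algorithm for (1), and the rule in Proposition 3(ii) comes from a minimax argument. In sequential use, the randomized rules must draw their randomness after stopping. At $\theta=1/2$, our bounds differ by a factor of order $\sqrt{\log\log M}$.

## A Full Retention

*Proof of Proposition 1.* For the upper bound, report the transitive closure of a largest acyclic subset of $R_\alpha$. This contains a false claim only if $R_\alpha$ does. Every rejected e-value is at least $1/\alpha$, so Markov's inequality and a union bound give FDR at most $m\alpha$.

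For the lower bound, let $w=\lfloor M/4\rfloor$ and $\alpha=m/(2w^4)$, which is below $1$ for large $M$. The true total order begins with four groups $B_1,B_2,A_1,A_2$ of size $w$, in that order. Define the e-values as follows.

- The true claims in $B_1\times B_2$ and $A_1\times A_2$ have e-value $w^2$.
- Each false claim in $A_2\times B_1$ independently has e-value $w^2$ with probability $w^{-2}$, and $0$ otherwise.
- All other e-values are $0$.

These e-values are valid. At least $2w^2$ of them are nonzero, so e-BH rejects exactly the nonzero ones. That set is acyclic, and a $1$-retentive rule must almost surely keep all of it.

With probability at least $1-1/e$, some claim in $A_2\times B_1$ is rejected. Transitivity then forces all $w^2$ false claims of $A_1\times B_2$ into $C$. Since $|C|\le m/2$,

$$\mathrm{FDR}/\alpha\ge(1-1/e)\,4w^6/m^2=\Omega(M^2).\qquad\square$$

## B Randomized Reporting

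*Proof of Proposition 3.* **Part (i).** For a set $S$ of models, put $C_S=R\cap(S\times S^c)$. This set is coherent because it contains no two consecutive edges. Let $\mathbb E_0$ average over a uniformly random $S$, under which each member of $R$ lies in $C_S$ with probability $1/4$. Draw $S$ instead with probability proportional to $|C_S|$. Then

$$\mathbb E\,\mathrm{FDP}_P(C_S)=\frac{\mathbb E_0|C_S\setminus P|}{\mathbb E_0|C_S|}=\mathrm{FDP}_P(R),\qquad\mathbb E|C_S|=\frac{\mathbb E_0|C_S|^2}{\mathbb E_0|C_S|}\ge\frac{|R|}4.$$

**Part (ii).** Put $K=1/(1-\sqrt{2\theta})$. First fix a distribution $\mu$ over coherent truths, and let $d(u,v)=\mu\{P:(u,v)\notin P\}$. Transitivity gives $d(u,w)\le d(u,v)+d(v,w)$ for distinct $u,v,w$. The $\mu$-average of $\mathrm{FDP}_P(S)$ is the mean of $d$ over $S$, for any nonempty $S$. Let $\bar d$ be this mean for $S=R$.

If $\bar d=0$, the set $\{h:d(h)=0\}$ is coherent, contains $R$, and has average FDP zero. Otherwise let $t=1/(K\bar d)$. Draw independent uniform labels $U_v\in[0,1]$, and set

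$$C=\{(u,v):U_u-U_v>t\,d(u,v)\}.$$

The triangle inequality makes $C$ coherent. Every member has $d<1/t$, so the average FDP is at most $K\bar d$. A claim $h$ belongs to $C$ with probability $(1-td(h))_+^2/2$. By convexity,

$$\mathbb E|C\cap R|\ge|R|(1-t\bar d)^2/2=\theta|R|.$$

The laws of coherent sets with $\mathbb E|C\cap R|\ge\theta|R|$ form a nonempty polytope. The average of $\mathrm{FDP}_P(C)-K\,\mathrm{FDP}_P(R)$ is bilinear in this law and in $\mu$. For each $\mu$ we have found a law making it nonpositive. By the minimax theorem, one law makes it nonpositive for every $P$.

**Part (iii).** Let $p=(\log M)^{-1/2}$ with $M\ge3$. With probability $p$, use Proposition 2 with retention $3/4$. Otherwise use part (ii) with retention $1/2-p/4$. The overall retention is at least

$$3p/4+(1-p)(1/2-p/4)=1/2+p^2/4.$$

The inflation is $O(p\log M+1/p)=O(\sqrt{\log M})$. □

## C Retention Forces Long Claims

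*Proof of Lemma 1.* Equip functions on $V$ with the inner product of the uniform probability measure. Let $A$ be the operator that averages over out-neighbours in $G^\circ$.

**Step 1 (spectrum).** Since $G^\circ$ is a Cayley digraph of an abelian group, the characters are an orthonormal eigenbasis of $A$. Each eigenvalue has the form

$$\lambda=\frac\zeta L\sum_{j\in J}\psi_j(\omega),\qquad\psi_j(\omega)=2^{-j}\sum_{h=2^j}^{2^{j+1}-1}e^{\mathrm ih\omega}.$$

Here $\omega\in[-\pi,\pi]$ is the frequency in $x$. The set $J$ consists of the scales $j$ for which the character of $s$ depends only on the first $j$ bits. The real factor $\zeta\in[-1/(q-1),1]$ comes from $z$.

If $2^j|\omega|>1/2$, summing the geometric series gives $|\psi_j(\omega)|\le\pi/(2^j|\omega|)$. These terms total at most $4\pi<13$ in absolute value. If $2^j|\omega|\le1/2$, then $\operatorname{Re}\psi_j\ge0$ and $|\operatorname{Im}\psi_j|\le2^{j+1}|\omega|$. These imaginary parts total at most $2$. Therefore

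$$|\operatorname{Im}\lambda|\le\frac{15}L,\qquad\operatorname{Re}\lambda\ge-\nu,\qquad\text{where }\nu=\frac{13}L+\frac1{q-1}.$$

**Step 2 (ties).** Let $p_i$ be the density of $f^{-1}(i)$. The constant function has eigenvalue $1$. Hence the fraction of edges with $f(u)=f(v)$ is

$$\sum_i\langle\mathbf 1_{f=i},A\mathbf 1_{f=i}\rangle\ge\sum_i(p_i^2-\nu p_i)\ge\frac1k-\nu.$$

**Step 3 (direction).** Step 1 gives $\|A-A^*\|\le30/L$. For sets $X,Y$ of densities $p_X,p_Y$, the edge fractions from $X$ to $Y$ and from $Y$ to $X$ therefore differ by at most

$$\frac{30}L\sqrt{p_Xp_Y}\le\frac{15}L(p_X+p_Y).$$

Group the untied edges by the most significant binary digit at which $f(u)$ and $f(v)$ differ, and by the common digits above it. For a fixed digit, the resulting sets $X,Y$ are disjoint over all common prefixes. So the fractions of decreasing and increasing edges differ by at most $15\lceil\log_2k\rceil/L$.

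**Step 4 (combination).** The fraction of decreasing edges is at most

$$\frac12\Big(1-\frac1k+\nu+\frac{15\lceil\log_2k\rceil}L\Big).$$

The lemma follows because $(13+15\lceil\log_2k\rceil)/2\le32\log k$ for $k\ge2$. □

*Proof of Lemma 2.* A *move* at a vertex is a coordinate of $z$ together with a new symbol for it. Each of the $D(q-1)$ moves accounts for the same share of that vertex's out-edges in $G^\circ$.

**Step 1 (tiers).** Set $V_0=V$. Let $V_{i+1}$ consist of the vertices at which at least $2k(q-1)$ different moves are realized by edges of $C\cap G$ that end in $V_i$. By induction, $V_{i+1}\subseteq V_i$. Define $f(v)=\max\{i\le k-1:v\in V_i\}$.

Suppose $f(v)=i<k-1$. Then $v\notin V_{i+1}$, so the edges of $C\cap G$ leaving $v$ that do not decrease $f$ use fewer than $2k(q-1)$ moves. They make up at most a fraction $2k/D$ of its $\Delta$ out-edges. Lemma 1 now gives

$$\frac{|C\cap G|}{n\Delta}\le\frac12-\frac1{2k}+\frac1{2(q-1)}+\frac{32\log k}L+\frac{2k}D+\frac{|V_{k-1}|}n.\tag{7}$$

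**Step 2 (descendants).** Start at $v\in V_{k-1}$ and walk along $C\cap G$ through $V_{k-2},\dots,V_0$, changing a fresh coordinate at each step. Coordinates already used exclude at most $k(q-1)$ moves, so at least $k(q-1)$ remain. Fix one edge for each available move at each step. This yields at least $(k(q-1))^{k-1}$ distinct move sequences.

The final value of $z$ determines the set of moves used, so it arises from at most $(k-1)!$ sequences. Thus $v$ reaches at least $(q-1)^{k-1}$ vertices. By transitivity,

$$|C|\ge|V_{k-1}|\,(q-1)^{k-1}.$$

Also, $\rho(C)$ exceeds the left side of (7) by at most $2^{-L}\le(\log k)/L$. This proves (3).

**Step 3 (short pairs are scarce).** By Jensen's inequality,

$$|C|\,q^{-2\ell(C)}\le\sum_{u,v\in V}q^{-2\,\mathrm{length}(u,v)}=n\,8^L\Big(1+\frac{q-1}{q^2}\Big)^D\le n\,e^{3L+D/q}.$$

Since $q^2\le(q-1)^3$ for $q\ge4$, we obtain $|C|/n\le(q-1)^{k_*-2+3\ell(C)}$. For $k\ge k_*+3\ell(C)$, the last term of (3) is therefore at most $1/(q-1)$. Finally $3/(2(q-1))\le2/q$, which gives (4). □

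## D Realization by Valid E-Values

*Proof of Lemma 3.* Let $p=\min\{1,\alpha/\alpha_0\}$. Given a true ranking $\pi$, draw $\sigma$ and relabel the models by $g=\pi^{-1}\circ\sigma$. On an independent event of probability $p$, set

$$E_h=\frac m{\alpha r}\,\mathbf 1\{h\in g(R)\}.$$

Otherwise set all e-values to zero.

A false claim has the form $(\pi^{-1}(y),\pi^{-1}(x))$ with $x<y$. By (5), it belongs to $g(R)$ with probability at most $\alpha_0r/m$. Its e-value thus has mean at most $p\alpha_0/\alpha\le1$. So the e-values are valid for every $\pi$. On the event of probability $p$, e-BH returns exactly the acyclic set $g(R)$.

Now choose $\pi$ uniformly. Then $g$ is uniform and independent of $\sigma$. On that same event, let $C'$ be the output of the rule, and put $C=g^{-1}(C')$. This set depends only on $g$ and the rule's randomness, so it is independent of $\sigma$. It satisfies $\mathbb E|C\cap R|\ge\theta r$ and $\mathrm{FDP}_\pi(C')=\mathrm{FDP}_\sigma(C)$.

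The FDR averaged over $\pi$ is therefore at least $p\varphi$, and some $\pi$ attains at least this value. Taking $\alpha\le\alpha_0$ gives the bound on $\kappa_M$. □

*Proof of Lemma 4.* Let $w=\lfloor M/8\rfloor\ge n$. Since $M\ge8n\ge256$, we have $w\ge M/9$ and $2w-1\ge M/5$. Construct $\sigma$ using independent random choices.

1. Choose a uniform coordinate $i\le D$, and assign a fair bit to each symbol of $\mathbb Z_q$. A vertex is *upper* if the bit of $z_i$ is $1$, and *lower* otherwise.
2. Sort each class by increasing $x$, breaking ties in a fixed way.
3. Place the upper class consecutively, from a uniform start in $\{2w+1,\dots,3w\}$. Place the lower class consecutively, from a uniform start in $\{4w+1,\dots,5w\}$.
4. Assign the other models uniformly to the free positions. Then swap the two endpoints of each padding claim that is false.

**Spread.** All padding claims are now true. An edge of $G$ is false exactly when it goes from a lower vertex to an upper vertex, which has probability $1/(4D)$. Given the classes, the two positions of such an edge are independent, and each is uniform on $w$ values. The probability in (5) is thus at most

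$$\frac{|G|}{4Dw^2}\le\frac{21|G|}{Dm}=\frac{\alpha_0r}m.$$

**Errors inside $V$.** A pair of length $t$ goes from a lower vertex to an upper vertex with probability $t/(4D)$, and it is then false.

**Other errors.** The first $2w$ and last $2w$ positions are free. A model outside $V$, together with its padding partner if it has one, lands in the first of these ranges with probability at least $1/25$. The same holds for the last range. Hence every claim between $V$ and its complement is false with probability at least $1/25$.

A claim between two outside models that are not partners is false with probability at least $1/6$. Indeed, it suffices that the claimed loser and its partner, if any, precede the claimed winner and its partner, if any. The reverse of a padding claim is always false.

Since $\ell(C_V)\le D$, the non-padding claims of $C$ have mean error probability at least $\ell(C_V)/(25D)$. There are at least $|C_V|$ of them, and at most $b$ padding claims. This proves (6). □

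## E Choice of Parameters

*Proof of Proposition 4.* We apply Lemmas 3 and 4. Let $C$ be a random coherent set as in Lemma 3, and write $\rho=\rho(C_V)$ and $\ell=\ell(C_V)$. When $b=0$, we have $\mathbb E\rho\ge\theta$ and $\alpha_0=21/D$, and (6) bounds the expected FDP below by $\mathbb E\ell/(25D)$.

**Part (i).** Hold $q$ fixed, set $L=\lceil\sqrt D\rceil$, and let $D\to\infty$. Apply (4) with $k=\lceil k_*+3\ell\rceil$. Since $\ell\le D$, we have $k=O(D)$ and $(\log k)/L\to0$. Also $k_*/D\le1/q+o(1)$. Uniformly in $C$, this gives

$$\rho\le\frac12+\frac4q+\frac{6\ell}D+o(1).\tag{8}$$

Write $\theta=1/2+\varepsilon$, and take $q=\lceil16/\varepsilon\rceil$ and $b=0$. Let $D$ be the largest integer with $8n\le M$, so that $D\sim\log M/\log q$. For large $M$, taking expectations in (8) gives $\mathbb E\ell/D\ge\varepsilon/12$. Lemma 3 applies with $\varphi=\varepsilon/300$ and $\alpha_0=21/D$.

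**Part (ii).** For an integer $t\ge6$, take

$$L=\lceil10^3\,t\log t\rceil,\qquad D=100t^2,\qquad q=t^{10^4}+1,\qquad b=0.$$

Then $k_*\le0.3t+3\le t$, so (4) holds with $k=t+\lceil3\ell\rceil$. We have $\log k\le(k/t)\log t$, so the last three terms of (4) total at most $0.1k/t^2$. The arithmetic–geometric mean inequality gives $-1/(2k)\le-1/t+k/(2t^2)$. Hence

$$\rho\le\frac12-\frac1t+\frac{0.6(t+3\ell+1)}{t^2}\le\frac12-\frac{0.3}t+\frac{2\ell}{t^2}.$$

If $\theta\ge1/2-0.1/t$, then $\mathbb E\ell\ge t/10$, and Lemma 3 gives $\kappa_M(\theta)\ge t/5250$.

The construction needs $M\ge8n$, where $\log(8n)=O(t^2\log t)$. Both requirements hold for

$$t=\Big\lfloor c\,\min\big\{(1-2\theta)^{-1},\sqrt{\log M/\log\log M}\big\}\Big\rfloor$$

with a small absolute constant $c$, provided this integer is at least $6$.

Otherwise a constant lower bound suffices. Let $R$ be a single claim, and let $\sigma$ be uniform among the rankings that make it false. Then (5) holds with $\alpha_0=2$. Every claim except its reverse is false with probability at least $1/3$. With probability at least $\theta\ge1/4$, the set $C$ contains the claim and hence excludes its reverse. So we may take $\varphi=1/12$, and $\kappa_M(\theta)\ge1/24$.

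**Part (iii).** Write $\theta=1-\varepsilon$. Take $q=100$ and $L=\lceil\sqrt D\rceil$, with $D$ the largest integer for which $n\le M^{1/4}$. Then $D\sim\log M/(4\log100)$ and $\Delta=M^{o(1)}$. Choose $b$ so that $r=\lfloor|G|/(10\varepsilon)\rfloor$. Since $M^{-1/50}\le\varepsilon\le1/10$,

$$0\le b\le n\Delta/\varepsilon\le nM^{1/50+o(1)}.$$

For large $M$, Lemma 4 therefore applies, with $\alpha_0\le420\varepsilon/D$.

In expectation, $C$ omits at most $\varepsilon r\le|G|/10$ members of $R$. By Markov's inequality, $\rho\ge0.8$ with probability at least $1/2$. On this event and for large $M$, inequality (8) gives $\ell/D\ge1/25$. Inequality (3) with $k=\lfloor D/10\rfloor$ gives

$$|C_V|\ge\frac{n\,99^{k-1}}{20}\ge nM^{1/41}\ge b.$$

The right side of (6) is then at least $1/1250$. Lemma 3 applies with $\varphi=1/2500$ and yields $\kappa_M(\theta)=\Omega(D/\varepsilon)=\Omega(\log M/(1-\theta))$. None of the $o(1)$ terms depends on $\theta$, so the bound is uniform. □
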